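# Sharp Bounds on the Gain of Cross-Tone Gaussian Signaling Over Optimal Spectrum Balancing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal spectrum balancing (OSB) seeks the best transmit spectra for $N$ lines that treat crosstalk as noise and signal independently on each tone. This paper determines the largest factor by which the weighted rate sum grows when each modem may correlate its own Gaussian signal within common blocks of $L\ge2$ tones. Crosstalk is still treated as noise, lines share no signals, and bitloading is uncapped. If only the attenuations are known and rates must hold for all crosstalk phases, the factor is exactly $\min(N,2L-1)$. If the crosstalk coefficients are known and are independent Gaussians with arbitrary variances, it is $\min(N,4L-4)$, with high probability and up to an additive term independent of the signal-to-noise ratio (SNR). For arbitrary known channels it is $N$. The extremal channels have crosstalk on tones with no direct path, but large gains remain when crosstalk is weaker than the direct channels. For two such lines with equal noise and equal power constraints, the factor is $4/3$ up to an additive constant per tone. For large binders at high SNR it can approach $\max(L,2L-5)$.**

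***Index Terms*—Digital subscriber line (DSL), interference alignment, interference channel, partial crosstalk cancellation, spectrum balancing.**

## I. Introduction

When the lines in a binder cannot be processed jointly, crosstalk is normally controlled by shaping the transmit spectra. The benchmark for this approach is the OSB algorithm of Cendrillon, Yu, Moonen, Verlinden, and Bostoen [1]. Its formulation assumes that crosstalk is treated as noise and that each tone carries an independent signal, as was true of deployed modems.

The second assumption can be dropped without giving up the first. A modem may copy a symbol onto a tone that is of little use for data. A victim receiver then sees correlated noise on two tones and can subtract one observation from the other. No crosstalk is decoded, and no signal passes between lines.

It is known that such correlation can help. Spectral replicas were used to suppress crosstalk in single-carrier loops [2]. Cadambe and Jafar showed that coding across two tones can beat separate coding for three users [3], and that interference alignment gives $N/2$ degrees of freedom as the number of generic tones grows [4]. Repetition over matched channel states has a similar effect [5]. Gains without channel knowledge at the transmitters appear in [6] and [7]. In the other direction, independent signaling is sum-rate optimal under a noisy-interference condition [8].

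The limits of alignment over finitely many tones are studied in [9]–[11]. Those bounds concern degrees of freedom in fully connected channels. They do not cover links of widely different strengths, which are the reason for spectrum balancing.

This paper asks for the largest gain over OSB across *all* attenuation profiles. Extremal questions of this kind were studied for transmitter cooperation in [12]. Table I lists the answers. The upper bounds allow covariances of any rank.

**TABLE I. Largest gain in weighted rate sum with blocks of $L\ge 2$ tones**

| Channel class | Largest gain | Upper bound holds |
|---|---|---|
| Arbitrary, known | $N$ | exactly |
| Known attenuations, worst-case phases | $\min(N,2L-1)$ | exactly |
| Known independent Gaussian crosstalk | $\min(N,4L-4)$ | with high probability, up to an additive term |
| Two lines, weak crosstalk, equal noise and constraints | $4/3$ | up to $7/3$ bits per tone |
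| Many lines, weak crosstalk, worst-case phases | between $\max(L,2L-5)$ and $2L-1$ | exactly |

The second and third rows are the main results. They show that a factor $N$, twice that of [4], is reached on suitable binders with about $N/2$ tones if the phases are unknown and about $N/4$ tones if a random channel is known. They also show that fewer tones never suffice.

Section II gives the model. Section III states the problem and treats arbitrary channels. Section IV proves the main results, Section V considers weak crosstalk, and Section VI concludes.

## II. System Model

There are $N\ge2$ synchronized lines and $K$ tones. Receiver $n$ observes

$$y_k^n=\sum_m h_k^{n,m}x_k^m+z_k^n$$

on tone $k$. The noises are independent circular Gaussians with variances $\sigma_k^n>0$, and $s_k^n=\mathcal E|x_k^n|^2$. The path from transmitter $m$ to receiver $n\neq m$ is called the link $m\to n$.

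The SNR gap $\Gamma$ is absorbed by dividing each direct coefficient by $\sqrt\Gamma$. Bitloading is continuous and uncapped. Logarithms are to base 2, and rates are in bits per multitone symbol. With independent tones, line $n$ loads

$$b_k^n=\log\left(1+\frac{|h_k^{n,n}|^2s_k^n}{\sigma_k^n+\sum_{m\ne n}|h_k^{n,m}|^2s_k^m}\right).\tag{1}$$

An *$L$-tone scheme* partitions the tones into blocks of size at most $L$, with the same partition on every line. On each block, modem $n$ sends a circular Gaussian vector with covariance $\mathbf Q_n$, whose diagonal entries are the $s_k^n$. Different lines, blocks, and symbols are independent.

On a block $B$, let $\mathbf D_{n,m}=\operatorname{diag}(h_k^{n,m})_{k\in B}$ and define

$$\mathbf A_{n,m}=\mathbf D_{n,m}\mathbf Q_m\mathbf D_{n,m}^*,\qquad \mathbf Z_n=\operatorname{diag}(\sigma_k^n)_{k\in B}+\sum_{m\ne n}\mathbf A_{n,m}.$$

Treating crosstalk as noise gives the rate

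$$R_n=\sum_{\text{blocks}}\log\frac{\det(\mathbf Z_n+\mathbf A_{n,n})}{\det\mathbf Z_n}.\tag{2}$$

For $L=1$, this is $\sum_kb_k^n$. Each line is subject to a total power budget and possibly a spectral mask. Lowering any $s_k^n$ preserves feasibility.

## III. Cross-Tone Signaling

### A. Problem Statement

Fix weights $w_n\ge0$ that sum to one. Let $W_L$ be the supremum of $\sum_nw_nR_n$ over feasible $L$-tone schemes. Then $W_1$ is the exact optimum of the weighted problem addressed by OSB.

OSB needs only the attenuations $|h_k^{n,m}|$. To compare schemes with the same knowledge, define $\widehat W_L$ like $W_L$, with each $R_n$ replaced by its minimum over all crosstalk phases. Each receiver still adapts to its own direct channel and noise covariance. Clearly

$$W_1\le\widehat W_L\le W_L.$$

From now on $2\le L\le K$.

Unless stated otherwise, the examples use equal weights, unit noise, and a mask and budget both equal to $\rho$. Unspecified coefficients are zero. The bounds on $W_1$ in the examples use only the masks. The gains therefore persist if the tones are replicated and the budgets scaled, and they are not due to a duality gap.

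### B. Mutually Interfering Lines

*Lemma 1:* On one tone, let a set $U$ of lines have unit direct gains, unit noise, and powers at most $\rho$. Suppose each pair in $U$ is joined, in at least one direction, by a link of power gain at least $\gamma>0$. Then

$$\sum_{n\in U}b^n\le\log(1+\rho)+|U|\log(1+1/\gamma).$$

*Proof:* Let $t^n$ be the largest power among the lines of $U$ with such a link into $n$, or zero if there are none. Since $(1+\gamma t)(1+1/\gamma)\ge1+t$,

$$1+\frac{s}{1+\gamma t}\le1+\frac{t+(s-t)^+}{1+\gamma t}\le\left(1+\frac1\gamma\right)\left(1+\frac{(s-t)^+}{1+t}\right).$$

Thus $b^n-\log(1+1/\gamma)$ is at most the length of the possibly empty interval $(\log(1+t^n),\log(1+s^n)]$. Such a link $m\to n$ forces $t^n\ge s^m$, so the intervals are disjoint. They all lie in $[0,\log(1+\rho)]$. ■

### C. Arbitrary Known Channels

The unrestricted case is elementary. The example adapts the repetition idea of [3] and [5].

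*Theorem 1:* Always $W_L\le NW_1$. The ratio $W_2/W_1$ can be arbitrarily close to $N$.

*Proof:* Removing the crosstalk and applying Hadamard's inequality gives $R_n\le\sum_k\log(1+|h_k^{n,n}|^2s_k^n/\sigma_k^n)$. Line $n$ achieves this rate with independent tones when the others are silent. Hence $w_nR_n\le W_1$ for each $n$.

For the example, take tones 0 and 1. The direct coefficients are 1 on tone 0 and 0 on tone 1. Every crosstalk coefficient is $\sqrt\gamma$ on tone 0 and $\gamma$ on tone 1. Each modem sends $(x,\gamma^{-1/4}x)$ with total power $\rho$. The combination $y_0^n-\gamma^{-1/4}y_1^n$ is free of crosstalk and has SNR $\rho/(1+\gamma^{-1/2})^2$. By Lemma 1, the gain tends to $N$ as $\gamma\to\infty$. ■

## IV. Limits of the Gain

The example above needs the crosstalk from all lines to be exactly aligned. This section removes that coincidence in two ways. Section IV-A leaves the phases unknown, and Section IV-B draws the coefficients at random.

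Both upper bounds follow the same plan. First, the links that correlation can suppress on any one tone are shown to form a sparse graph. This graph is then colored. Lines of one color can transmit together with independent tones, so the number of colors bounds the gain.

### A. Unknown Phases

Let $J_k^n$ be $\sigma_k^n$ plus the sum of all but the $L-1$ largest of the crosstalk powers $|h_k^{n,m}|^2s_k^m$, $m\ne n$. This is the noise left by ideal partial crosstalk cancellation [13] of $L-1$ disturbers.

*Theorem 2:* For every $L$-tone scheme and every line $n$,

$$\min_{\text{phases}}R_n\le\sum_k\log\left(1+\frac{|h_k^{n,n}|^2s_k^n}{J_k^n}\right).\tag{3}$$

*Proof:* Fix $n$ and a block $B$, and let the crosstalk phases be independent and uniform. The two determinants in (2) will be averaged separately, in the manner of the Godsil–Gutman estimator [14].

Write $\mathbf A_m=\mathbf A_{n,m}$, and let $\mathbf A_0$ be the diagonal noise covariance. Let $\mathbf A[T]$ denote a principal submatrix, with the empty determinant equal to one. Principal minors of the $\mathbf A_m$ do not depend on the phases. For $T\subseteq B$, we claim that

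$$F(T)\triangleq\mathcal E\det\mathbf Z_n[T]=\sum_{(T_m)}\prod_{m\ne n}\det\mathbf A_m[T_m].\tag{4}$$

The sum is over all ways of splitting $T$ into possibly empty sets $T_m$, indexed by $m\in\{0,\dots,N\}\setminus\{n\}$.

To see this, expand the determinant over permutations $\pi$, and expand each entry over the summands $\mathbf A_m$. Let $T_m$ be the set of rows in which $\mathbf A_m$ is selected. For $m\ne0$, the term contains the factor

$$\prod_{k\in T_m}\theta_{m,k}\prod_{k\in\pi(T_m)}\overline{\theta_{m,k}},$$

where $\theta_{m,k}$ is the phase factor of $h_k^{n,m}$. Its mean is one if $\pi(T_m)=T_m$ and zero otherwise. For $m=0$, the term vanishes unless $\pi$ fixes $T_0$ pointwise. Summing over the surviving permutations gives (4).

The same expansion applies to $\mathbf Z_n+\mathbf A_n$, because a permutation that preserves all the other sets also preserves $T_n$. Hence

$$\mathcal E\det(\mathbf Z_n+\mathbf A_n)=\sum_{S\subseteq B}\det\mathbf A_n[S]\,F(B\setminus S).\tag{5}$$

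Now take $k\in B\setminus T$. Since $|T|\le L-1$, a splitting of $T$ uses at most $L-1$ disturbers. Adding $k$ to $T_0$ multiplies its term by $\sigma_k^n$. Giving $k$ to an unused disturber $m$ multiplies its term by $|h_k^{n,m}|^2s_k^m$. All splittings of $T\cup\{k\}$ obtained in this way are distinct, and all terms in (4) are nonnegative. Therefore

$$F(T\cup\{k\})\ge J_k^nF(T).$$

Iterating gives $F(B\setminus S)\le F(B)/\prod_{k\in S}J_k^n$. Insert this in (5) and apply Hadamard's inequality to $\mathbf A_n[S]$. The result is

$$\mathcal E\det(\mathbf Z_n+\mathbf A_n)\le\prod_{k\in B}\left(1+\frac{|h_k^{n,n}|^2s_k^n}{J_k^n}\right)\mathcal E\det\mathbf Z_n.\tag{6}$$

Some choice of phases must satisfy (6) without the expectations. Making such a choice in each block proves (3). ■

*Theorem 3:* On every binder,

$$\widehat W_L\le\min(N,2L-1)\,W_1.$$

For every $N$ and $L$, no smaller constant is valid.

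*Proof:* Fix a scheme. On each tone, join every line to its $L-1$ strongest disturbers, or to all of them if there are fewer. Any $\nu$ vertices span at most $(L-1)\nu$ edges, so every subgraph has a vertex of degree at most $2L-2$. The graph can therefore be colored with $2L-1$ colors.

For each color, keep $s_k^n$ where line $n$ has that color on tone $k$, and set it to zero elsewhere. These spectra are feasible. Under them, an active line sees noise and crosstalk of at most $J_k^n$. The rates of line $n$ under the $2L-1$ sets of spectra thus add up to at least the right side of (3). Weighting and summing gives $\widehat W_L\le(2L-1)W_1$. Theorem 1 gives the bound $N$.

For sharpness, label $N'=\min(N,2L-1)$ lines by distinct residues modulo $2L-1$, and take tones $0,\dots,L-1$. These lines have direct coefficient 1 on tone 0 only. If $n-m\equiv j$ with $1\le j\le L-1$, the link $m\to n$ has magnitude $\sqrt\gamma$ on tone 0 and $\gamma$ on tone $j$. Every pair of lines is joined, so Lemma 1 bounds the rate sum with independent tones by

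$$\log(1+\rho)+N'\log(1+1/\gamma).$$

Now let each modem send $x$ on tone 0 and $\gamma^{-1/4}x$ on every other tone, with total power $\rho$. Receiver $n$ observes each of its disturbers alone on a separate tone. Subtracting a multiple of that observation from $y_0^n$ removes the disturber and adds noise of variance $\gamma^{-1/2}$. For all phases, each of the $N'$ lines has SNR at least

$$\frac{\rho}{(1+(L-1)\gamma^{-1/2})^2}.$$

The gain tends to $N'$ as $\gamma\to\infty$ for any fixed $\rho>0$, and also as $\rho\to\infty$ for any fixed $\gamma$. ■

Averaging over independent uniform phases, instead of minimizing, increases the bound (3) by at most $(N-1)K$ bits. Indeed, as a function of one phase, $\det\mathbf Z_n$ has the form $a+b\cos(\phi-\phi_0)$ with $a>|b|$. Its mean logarithm is

$$\log\frac{a+\sqrt{a^2-b^2}}2\ge\log a-1.$$

Averaging over one phase preserves this form in the others. Hence $\mathcal E\log\det\mathbf Z_n\ge\log F(B)-(N-1)|B|$. Jensen's inequality and (6) then give the claim.

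### B. Known Random Channels

Suppose now that, for $m\neq n$,

$$h_k^{n,m}=\tau_k^{n,m}g_k^{n,m}.\tag{7}$$

The profile $\tau_k^{n,m}\ge0$ is arbitrary, and the $g_k^{n,m}$ are independent circular Gaussians of unit variance. The blocks and covariances may be chosen after the coefficients are seen, so transmitters can also steer nulls.

*Theorem 4:* There is an absolute constant $C$ for which the following holds for every profile and every $0<\delta<1$. With probability at least $1-\delta$,

$$W_L\le\min(N,4L-4)\,W_1+CK\left(L\log(NK)+\log\frac1\delta\right)\tag{8}$$

simultaneously for all direct channels, noises, budgets, masks, and weights. Conversely, for every $N$ and $L$, there are a profile and direct channels on $K=L$ tones for which $W_L/W_1\to\min(N,4L-4)$ almost surely as $\rho\to\infty$.

The upper bound requires a limit on how many links can be nearly nulled at once. Take a set $B$ of at most $L$ tones and vectors $\mathbf u_n,\mathbf v_n\in\mathbb C^B$ for each line. Call $m\to n$ *$\epsilon$-nulled* if

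$$|\mathbf u_n^*\mathbf D_{n,m}\mathbf v_m|^2<\epsilon^2\sum_{j\in B}|u_{n,j}\,\tau_j^{n,m}\,v_{m,j}|^2.\tag{9}$$

The *null graph* joins two lines if a link between them is $\epsilon$-nulled.

*Lemma 2:* Let $\beta=\ln(2N^2K/\delta)$, and define $\epsilon$ by

$$\ln(1/\epsilon)=C_0\bigl(L\ln(NK)+\ln(1/\delta)\bigr),$$

where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, all $|g_k^{n,m}|^2\le\beta$, and the null graph is $(4L-4)$-colorable for every $B$ and every choice of vectors.

*Proof:* See the Appendix. ■

*Proof of Theorem 4:* Assume the event of Lemma 2, and fix a scheme and a block.

A positive semidefinite matrix $\mathbf X$ of order at most $L$ satisfies $\mathbf X\preceq L\operatorname{diag}(\mathbf X)$. Also, $\det(\mathbf I+\mathbf{XY})$ is monotone in each positive semidefinite argument. The block therefore contributes at most

$$\sum_{k\in B}\log\left(1+L^2\,[\mathbf Z_n^{-1}]_{kk}\,|h_k^{n,n}|^2s_k^n\right)\tag{10}$$

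to $R_n$.

Fix $k\in B$, let $\mathbf e_k$ be the corresponding unit vector, and choose

$$\mathbf u_n=\frac{\mathbf Z_n^{-1}\mathbf e_k}{\sqrt{[\mathbf Z_n^{-1}]_{kk}}},\qquad\mathbf v_m=\frac{\mathbf Q_m\mathbf e_k}{\sqrt{s_k^m}},$$

with $\mathbf v_m=\mathbf 0$ if $s_k^m=0$. Then $|u_{n,k}|^2=[\mathbf Z_n^{-1}]_{kk}$ and $|v_{m,k}|^2=s_k^m$. The Cauchy–Schwarz inequality gives $\mathbf v_m\mathbf v_m^*\preceq\mathbf Q_m$, so

$$1=\mathbf u_n^*\mathbf Z_n\mathbf u_n\ge\sigma_k^n|u_{n,k}|^2+\sum_{m\ne n}|\mathbf u_n^*\mathbf D_{n,m}\mathbf v_m|^2.$$

Color the null graph of these vectors with $4L-4$ colors, and let $U$ be the color class of $n$. No link within $U$ is nulled. Keeping only the term $j=k$ on the right of (9), and using $\epsilon^2\le\beta$, gives

$$1\ge\frac{\epsilon^2}{\beta}\,[\mathbf Z_n^{-1}]_{kk}\left(\sigma_k^n+\sum_{m\in U\setminus\{n\}}|h_k^{n,m}|^2s_k^m\right).$$

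Thus the $k$th term of (10) exceeds the bitloading (1), evaluated with only $U$ active, by at most $\log(L^2\beta/\epsilon^2)$. Form one set of spectra per color, as in Theorem 3. This gives

$$W_L\le(4L-4)W_1+K\log(L^2\beta/\epsilon^2).$$

Together with Theorem 1, this proves (8).

For the converse, put $d=L-1$ and consider $4d$ lines. A set of links can be viewed as a bipartite graph with one node per transmitter and one node per receiver. We construct link sets $E_1,\dots,E_d$, each a forest in this sense, that together join every pair of lines exactly once.

Label the lines $a^+$ and $a^-$ for $a=1,\dots,2d$. By Walecki's theorem [15], the complete graph on $2d$ vertices splits into $d$ Hamiltonian paths. Every vertex has odd degree and there are $2d$ path ends, so each vertex is an end of exactly one path.

For each edge $ab$ of the $j$th path, put the four links

$$a^+\to b^+\to a^-\to b^-\to a^+$$

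in $E_j$. They match the four nodes belonging to $a^\pm$ with the four belonging to $b^\pm$. So far, $E_j$ consists of four disjoint paths.

At each end $a$ of the $j$th Hamiltonian path, add either $a^+\to a^-$ or $a^-\to a^+$. The first addition joins two of the four paths. The two options at the other end join complementary pairs of the four paths, so at least one option creates no cycle. This completes the construction. If $N<4d$, keep any $N$ of the lines.

Give these lines direct coefficient 1 on tone 0 only. Give each link of $E_j$ the profile $\tau=1$ on tones 0 and $j$. Almost surely, these coefficients are nonzero. Since $E_j$ is a forest, the equations

$$h_0^{n,m}+\overline{u_{n,j}}\,h_j^{n,m}\,v_{m,j}=0,\qquad(m\to n)\in E_j,$$

have a solution with nonzero entries, found by fixing a root in each tree and moving outward.

Set $u_{n,0}=v_{n,0}=1$. Transmitting along $\mathbf v_n$ and receiving along $\mathbf u_n$ removes all crosstalk and gives SNR $\rho/(\|\mathbf u_n\|^2\|\mathbf v_n\|^2)$. The rate sum is $\min(N,4d)\log\rho-O(1)$. With independent tones, Lemma 1 limits it to $\log\rho+O(1)$. The ratio tends to $\min(N,4d)$, since (8) rules out a larger limit. ■

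## V. Performance Under Weak Crosstalk

The extremal binders above have crosstalk on tones with no direct path. This section shows that gains remain when crosstalk is below the direct channels, by any fixed factor, on every tone.

### A. Two Lines

The example below is symmetric. Its direct channel falls from the first tone to the second, while the ratio of crosstalk to direct gain rises, as it does with frequency on a twisted pair. The upper bound uses the $2R_1+R_2$ argument of Etkin, Tse, and Wang [16].

*Theorem 5:* Let two lines have the same budget, mask, and noise spectrum. Suppose that on every tone both crosstalk magnitudes are at most both direct magnitudes. Then, for every $L$,

$$W_L\le\tfrac43W_1+\tfrac73K.$$

For every $0<\gamma\le1$, there are such two-tone channels, with crosstalk power gains at most $\gamma$ times the direct ones, along which $W_1\to\infty$ and $\widehat W_2/W_1\to4/3$.

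*Proof:* Normalize the noise to one. Let $X_n,Y_n$ be the inputs and outputs on all tones. Let $V_1$ be the crosstalk plus noise at receiver 2, and $V_2$ that at receiver 1. Write $\mathsf h$ for differential entropy minus that of unit noise on $K$ tones. Then

$$\begin{aligned}R_1&=\mathsf h(Y_1)-\mathsf h(V_2),\\R_1&\le I(X_1;Y_1,V_1|X_2)=\mathsf h(V_1)+\mathsf h(Y_1|V_1,X_2),\\R_2&\le I(X_2;Y_2,V_2)=\mathsf h(V_2)+\mathsf h(Y_2|V_2)-\mathsf h(V_1).\end{aligned}$$

On each tone, put

$$t=s^1+s^2,\qquad a_n=|h^{n,n}|^2t,\qquad c_1=|h^{1,2}|^2t,\qquad c_2=|h^{2,1}|^2t.$$

Add the three relations and bound each remaining entropy by the sum of its per-tone counterparts. These increase with the powers, so

$$\begin{aligned}2R_1+R_2&\le\sum_k\log\left[(1+a_1+c_1)\left(1+\frac{a_1}{1+c_2}\right)\left(1+c_2+\frac{a_2}{1+c_1}\right)\right]\\&\le\sum_k\left[2+2\log(1+a_1)+\log\left(1+\frac{a_2}{(1+c_1)(1+c_2)}\right)\right].\end{aligned}$$

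The second step uses $c_1,c_2\le a_1$.

The spectra $t/2$ on line 1 and $t/(2(1+c_1))$ on line 2 are feasible. Their signal-to-interference-plus-noise ratios are at least $a_1/3$ and $a_2/(2(1+c_1)(1+c_2))$. Their rates $(R_1',R_2')$ therefore satisfy

$$2R_1+R_2\le2R_1'+R_2'+7K,\qquad R_1\le R_1'+2K.\tag{11}$$

If $w_1\ge2/3$, combining these with coefficients $w_2$ and $w_1-2w_2$ gives $\sum_nw_nR_n\le W_1+7K/3$. The case $w_2\ge2/3$ is symmetric.

Otherwise $w_1\le 2w_2$, and (11) gives $2R_1+R_2\le2W_1/w_1+7K$. Likewise $R_1+2R_2\le2W_1/w_2+7K$. Combining these with coefficients $w_1-1/3$ and $w_2-1/3$ yields

$$\sum_nw_nR_n\le\left(4-\frac2{3w_1}-\frac2{3w_2}\right)W_1+\frac73K\le\frac43W_1+\frac73K.$$

For the example, take $\rho>1$ and set the mask and budget to 2. The direct power gains are $\rho^2$ on tone 1 and $\rho$ on tone 2. All crosstalk power gains are $\gamma\rho$.

Each modem sends one unit-power symbol on both tones. Each receiver rotates one observation and subtracts it from the other to remove the crosstalk. For all phases, the SNR is at least $(\rho-\sqrt\rho)^2/2$, so the rate sum is at least $4\log\rho-O(1)$.

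With independent tones, expanding the product gives, on tone 1,

$$\left(1+\frac{\rho^2s^1}{1+\gamma\rho s^2}\right)\left(1+\frac{\rho^2s^2}{1+\gamma\rho s^1}\right)\le1+4\rho^2+\frac{\rho^2}{\gamma^2}.$$

By Lemma 1, tone 2 carries at most $\log(1+2\rho)+2\log(1+1/\gamma)$ bits. The total is at most $3\log\rho+O(1)$. Let $\rho\to\infty$. ■

The gain is already present at finite SNR. For $\rho=1000$ and $\gamma=1$, repetition carries more than 37.6 bits, while every choice of spectra carries fewer than 35.3.

### B. Large Binders

*Theorem 6:* Let $\gamma,\eta>0$. There is a binder on $L$ tones, with all direct gains and noises equal to one and all crosstalk power gains in $\{0,\gamma\}$, such that

$$\widehat W_L\ge\bigl(\max(L,2L-5)-\eta\bigr)W_1$$

for all sufficiently large $\rho$. The number of lines depends only on $L$ and $\eta$.

*Proof:* A *group* is a set of lines with one link between each pair. Each line $n$ has a set $S_n\subseteq\{1,\dots,L-1\}$. Each link $m\to n$ has a label in $S_m\setminus S_n$, and links into the same line have distinct labels.

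A group of size $L$ is obtained by taking $S_m=\{m\}$ for $m<L$, $S_L=\emptyset$, and the link $m\to n$ with label $m$ whenever $m<n$.

For $L\ge4$, a group of size $2L-5$ has lines $p_1,\dots,p_{L-2}$ and $q_2,\dots,q_{L-2}$. Take $S_{p_i}=\{i,L-1\}$, $S_{q_i}=\{i-1,i\}$, and the following links.

| Link | Condition | Label |
|---|---|---|
| $p_i\to p_n$ | $i<n$ | $i$ |
| $q_i\to p_n$ | $i>n$ | $i$ |
| $p_i\to q_n$ | $i>n$ | $i$ |
| $p_i\to q_n$ | $i=n$ | $L-1$ |
| $q_i\to q_n$ | $i<n$ | $i-1$ |

Take $M$ disjoint groups of size $G=\max(L,2L-5)$. On tone 0, exactly the group links are present. On tone $j\ge1$, every link $m\to n$ in the binder is present, unless $j\in S_m$ and $j$ labels a group link into $n$ from a line other than $m$.

A link $m\to n$ that is absent on tone $j$ has $j\in S_m\setminus S_n$, so the reverse link is present. Lemma 1 therefore applies to the whole binder on each tone $j\ge1$, and to each group on tone 0. The rate sum with independent tones is at most $(M+L-1)\log\rho+O(1)$.

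Now let modem $n$ send one symbol of power $\rho/L$ on tone 0 and on each tone of $S_n$. If $m\to n$ has label $j$, receiver $n$ hears only modem $m$ on tone $j$. It can subtract that disturber from tone 0 at the cost of one unit of noise. Every line then has SNR at least $\rho/L^2$, for all phases.

As $\rho\to\infty$, the limiting gain is at least $MG/(M+L-1)$. This exceeds $G-\eta$ for large $M$. ■

## VI. Conclusion

Optimal spectra do not exhaust what Gaussian signaling can achieve when crosstalk is treated as noise. With the channel knowledge that OSB uses, correlation over $L$ tones can multiply the guaranteed weighted rate sum by up to $\min(N,2L-1)$, and by no more. Knowledge of independent Gaussian crosstalk coefficients changes the factor to $\min(N,4L-4)$, up to an additive term. These schemes require changes to the modems, so they do not contradict the optimality of OSB for the equipment considered in [1].

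The constants are extremal and do not predict the gain on a measured binder. The additive term in (8) is too large for numerical use. Theorems 2–4 do not cover noncircular signals, correlation between successive symbols, or designs that rely on a known relation between the phases of neighboring tones. The exact constant under weak crosstalk for more than two lines remains open.

## Appendix: Proof of Lemma 2

The proof is a quantitative form of the comparison of equations and variables used for alignment feasibility [17], [18]. Here it must cover approximate nulls and be uniform in the profile.

Let $\mathcal G$ be the event that all $|g_k^{n,m}|^2\le\beta$. A union bound gives $\Pr(\mathcal G)\ge1-\delta/2$. Write $\lambda=\ln(1/\epsilon)\ge1$. By padding vectors with zeros, we may assume $|B|=L$.

*Step 1: A fixed set of links.* Fix $B$, a set of $\nu$ lines, and a set $E$ of $q$ links among them, where

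$$q\ge D\triangleq(L-1)(2\nu-1).$$

With $X=10^5N^4L^6\beta\lambda$, we show that

$$\Pr(\mathcal G\text{ holds and some vectors null all of }E)\le X^q\epsilon^{2(q-D)}.\tag{12}$$

A link with zero profile on $B$ is never nulled, so assume that $E$ has none. Since (9) is an open condition, it suffices to consider vectors with no zero entries. Write

$$\overline{u_{n,j}}=\exp\xi_{n,j},\qquad v_{m,j}=\exp\zeta_{m,j},$$

with imaginary parts in $[-\pi,\pi]$. For a link $e=(m\to n)$, put $a_{e,j}=\tau_j^{n,m}\exp(\xi_{n,j}+\zeta_{m,j})$. The ratios $a_{e,j}/a_{e,i}$ depend on the parameters only through the linear forms

$$\ell_{e,i,j}=\xi_{n,j}+\zeta_{m,j}-\xi_{n,i}-\zeta_{m,i}.$$

These forms have real coefficients. They vanish whenever $\xi_{n,j}=\alpha_n+t_j$ and $\zeta_{m,j}=\alpha'_m-t_j$, which is a subspace of dimension $2\nu+L-1$. Their span thus has dimension at most $2\nu L-(2\nu+L-1)=D$.

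The *type* of a parameter vector records the truth values of

$$|a_{e,j}|\ge|a_{e,i}|\qquad\text{and}\qquad|a_{e,j}|\ge\epsilon|a_{e,i}|$$

for all $e\in E$ and all $i,j$ at which the profile of $e$ is nonzero. After taking logarithms, these are at most $2qL^2$ affine inequalities in at most $D$ effective real variables. The usual count of cells in a hyperplane arrangement bounds the number of types by

$$(2qL^2+1)^D\le(3N^2L^2)^D.$$

Fix a type. It determines, for each $e$, the first index $i(e)$ that maximizes $|a_{e,i}|$. With $r_{e,j}=a_{e,j}/a_{e,i(e)}$, it also determines the set $P$ of pairs $(e,j)$ for which $|r_{e,j}|\ge\epsilon$. Note that $1\le\|\mathbf r_e\|\le\sqrt L$.

Among the forms $\ell_{e,i(e),j}$ with $(e,j)\in P$, choose a basis of their span that has maximum volume. By Cramer's rule, each of these forms is a combination of at most $D$ basis forms with coefficients in $[-1,1]$.

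On the given type, each basis form takes values in a fixed complex rectangle with sides $\lambda$ and $8\pi$. Cover each rectangle by squares of side $\epsilon/(4D)$. Group the parameter vectors according to the squares in which their basis forms lie. This splits the type into at most $(510D^2\lambda/\epsilon^2)^D$ classes.

Within a class, each form indexed by $P$ varies by at most $\epsilon/2$, so the corresponding $r_{e,j}$ varies by at most $\epsilon$. Every other $r_{e,j}$ varies by at most $2\epsilon$. Choose one representative $\mathbf r'$ per class. The representatives do not depend on the Gaussian variables.

If $\mathcal G$ holds and a member of the class nulls $e=(m\to n)$, then

$$\Bigl|\sum_jr'_{e,j}\,g_j^{n,m}\Bigr|\le\epsilon\sqrt L+2\epsilon L\sqrt\beta\le3\epsilon L\sqrt\beta.$$

The sum is a circular Gaussian of variance at least one. The inequality therefore has probability at most $9L^2\beta\epsilon^2$, independently for different links. The probability in (12) is at most

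$$(3N^2L^2)^D\left(\frac{510D^2\lambda}{\epsilon^2}\right)^D(9L^2\beta\epsilon^2)^q.$$

Since $D\le2NL$ and $D\le q$, this proves (12).

*Step 2: Graphs that need many colors.* A graph is $c$-critical if its chromatic number is $c$ and all its proper subgraphs are $(c-1)$-colorable. Kostochka and Yancey [19] proved that, for $c\ge4$, a $c$-critical graph on $\nu$ vertices has at least

$$\frac{(c+1)(c-2)\nu-c(c-3)}{2(c-1)}=\frac{(c-1)\nu}2+\frac{(c-3)(\nu-c)}{2(c-1)}$$

edges.

A null graph that is not $(4L-4)$-colorable contains a $c$-critical subgraph with $c=4L-3\ge5$ and $\nu\ge c$. The number of edges in this subgraph is at least

$$2(L-1)\nu+\frac{\nu-c}4=D+\frac{\nu-1}4.$$

Hence some $\nu$ lines contain $q=D+p$ nulled links, where $p=\lceil(\nu-1)/4\rceil\ge1$. Here $\nu\le q\le9Lp$.

*Step 3: Union bound.* For given $B$ and $\nu$, there are at most $N^{\nu}N^{2q}\le N^{3q}$ choices of lines and links. By (12), their total probability is at most $Y^p$, where

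$$Y=(N^3X)^{9L}\epsilon^2.$$

There are at most $NK^L$ choices of $\nu$ and $B$. It thus suffices to have $NK^LY\le\delta/2$, that is,

$$2\lambda\ge\ln(2N/\delta)+L\ln K+9L\ln(10^5N^7L^6\beta\lambda).$$

Apply $9L\ln x\le x+9L\ln(9L)$ with $x=\beta$ and with $x=\lambda$. Since $L\le K$, the inequality holds when $C_0$ is a sufficiently large absolute constant. ■
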